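# REACHING THE ASYMPTOTIC RATE OF DEFLATED GMRES WITHOUT EIGENVECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a diagonalizable matrix with positive eigenvalues, Morgan showed that one run of GMRES with $m$ Krylov vectors and $k$ exact eigenvectors multiplies the residual norm by at most $2K\rho^m$. Here $K$ is the eigenvector condition number and $\rho$ is the Chebyshev factor of the deflated spectrum. We give two deterministic methods that need no eigenvectors and avoid the factor $2K$ per run. The first uses subspaces of dimension $k+1$. Given a crude bound on the conditioning, and an effective condition number of at least 2, its relative residual after $N$ matrix-vector products is at most $\rho^Ne^{O(\sqrt N)}$. The second needs no information about the matrix and stores six vectors and $O(\sqrt N)$ scalars. It attains $\rho^Ne^{O(N^{3/4}\log N)}$ for all $k$ at once, and more generally for any nonsingular matrix with an ideal GMRES bound of rate $\rho$. The bounds assume exact arithmetic and do not involve the order of the matrix. Among such bounds the rate $\rho$ is optimal for Krylov methods.

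**Key words.** GMRES, restarting, deflation, Chebyshev iteration, nonsymmetric systems

**AMS subject classifications.** 65F10, 65F15

## 1. Introduction

We consider a large nonsymmetric system

$$Ax=b \tag{1}$$

when only a fixed number of vectors of length $n$ can be stored. Morgan [13] proposed to offset the effect of restarting GMRES by keeping approximate eigenvectors. We show that the rate in his main theorem can be reached with no eigenvectors and with no fixed loss per restart. This section reviews his theorem and states the results. Section 2 finds the exact worst case of his bound and a substitute for the eigenvectors. Section 3 gives the first method and the main theorem. Examples are in §4, and §5 gives an automatic procedure for general matrices.

Arithmetic is exact, norms are Euclidean, and the initial guess is zero. We write $\mathcal K_m=\mathrm{Span}\{b,Ab,\ldots,A^{m-1}b\}$. Through §4 we assume that $A=Z\Lambda Z^{-1}$ has eigenvalues $0<\lambda_1\le\cdots\le\lambda_n$ and eigenvectors $z_i$, that $k\ge1$, and that $\lambda_{k+1}<\lambda_n$. Put

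$$K=\|Z\|\|Z^{-1}\|,\qquad \kappa_e=\frac{\lambda_n}{\lambda_{k+1}},\qquad \rho=e^{-g}=\frac{\sqrt{\kappa_e}-1}{\sqrt{\kappa_e}+1},\qquad \Pi=\prod_{i=1}^k\frac{\lambda_n}{\lambda_i}.$$

Theorem 1 of [13] says that the minimum residual from $\mathcal K_m+\mathrm{Span}\{z_1,\ldots,z_k\}$ satisfies

$$\|r\|/\|b\|\le 2K\rho^m. \tag{2}$$

This has two limitations. The eigenvectors must be supplied, and the factor $2K$ is paid in every run. The guaranteed factor per matrix-vector product is therefore $(2K)^{1/m}\rho$. It is less than one only when $m$ exceeds about $\frac12\sqrt{\kappa_e}\log 2K$.

Later analyses allow general invariant subspaces [5], approximate ones [10], [17], [19], and other deflation spaces [21]. They take the subspace, or its accuracy, as given. Without restarting, neither limitation arises. Multiplying a Chebyshev polynomial by $\prod_{i\le k}(1-z/\lambda_i)$ gives the familiar bound (compare [1], [3])

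$$\min_{\deg p\le N,\ p(0)=1}\|p(A)\|\le 2K\Pi\rho^{N-k}. \tag{3}$$

But unrestarted GMRES stores $N$ vectors. Randomized sketching [16] with a second pass to regenerate the basis, as in [9], reduces the storage at the price of twice as many products. For symmetric eigenvalue problems, compression gives nearly unrestarted convergence in limited storage [4].

The closest relatives of our methods are adaptive Chebyshev iteration [12], its combination with GMRES steps that remove outlying eigencomponents [6], extrapolation after initial iterations [20], and hybrid GMRES [15]. For nonnormal matrices with unknown spectrum, we know of no proof that any of these attains the rate $\rho$.

Our main result, Theorem 3, assumes that $\kappa_e\ge2$ and that some number $M\ge 3\cdot9^kK\Pi$ is available. It gives a method with subspaces of dimension at most $k+1$ for which, after $N$ products,

$$\|r\|/\|b\|\le \rho^N\exp\big(72\sqrt{gN}\,\log M\big). \tag{4}$$

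Thus the restart length in (2) is replaced by the total number of products, and $K$ no longer affects the asymptotic rate. Corollary 5 removes the need for $M$, $k$, the condition $\kappa_e\ge2$, and a real spectrum. In exchange, it has a larger lower-order term and stores $O(\sqrt N)$ scalars. These are results about new methods. Example 2 shows that the algorithm of [13] satisfies no such bound.

## 2. Adding Chebyshev iterates to the subspace

We first determine what exact eigenvectors can guarantee. This also supplies the lower bound for our methods. The proof combines Wielandt's angle inequality, in the form given by Bauer and Householder [2], with Greenbaum's extremal example for symmetric matrices [7]. We write $T_j$ for the Chebyshev polynomial of degree $j$.

**Theorem 1.** *Let $m\ge1$ and $\chi=\min(1,K\rho^m)$. The minimum residual from $\mathcal K_m+\mathrm{Span}\{z_1,\ldots,z_k\}$ satisfies*

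$$\frac{\|r\|}{\|b\|}\le\frac{2\chi}{1+\chi^2}. \tag{5}$$

*For any $m$, any $K\ge1$, and any $0<\lambda_1\le\cdots\le\lambda_{k+1}<\lambda_n$, equality holds for some system of order $m+k+1$ with $\|Z\|\|Z^{-1}\|\le K$.*

*Proof.* Scale $Z$ so that $\|Z^{-1}\|=1$, and let $|v|=\|Z^{-1}v\|$. Then $|v|\le\|v\|\le K|v|$. Let $S$ be the image of the search space under $A$, and let $\tau=\rho^m$.

Use the Chebyshev polynomial of $[\lambda_{k+1},\lambda_n]$ and cancel the first $k$ components with the eigenvectors, as in [13]. This shows that the $|\cdot|$-distance from $b$ to $S$ is at most $|b|/\cosh(mg)=2\tau|b|/(1+\tau^2)$. So half the angle between $b$ and $S$ has tangent at most $\tau$. Rescaling the projection of $b$ gives $v\in S$ with $|v|=|b|$ and $|b-v|\le\tau|b+v|$.

There is nothing to prove if $\chi=1$. Otherwise $\|b-v\|\le\chi\|b+v\|$, and squaring gives

$$\mathrm{Re}\,(b,v)\ge\frac{1-\chi^2}{1+\chi^2}\cdot\frac{\|b\|^2+\|v\|^2}{2}\ge\frac{1-\chi^2}{1+\chi^2}\|b\|\|v\|.$$

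Projecting $b$ onto $v$ proves (5).

For equality, let the diagonal matrix $D$ contain the $m+1$ Chebyshev extreme points of $[\lambda_{k+1},\lambda_n]$, and let $L_i$ be their Lagrange polynomials. The numbers $L_i(0)$ alternate in sign, so interpolating the Chebyshev polynomial gives $\sum|L_i(0)|=\cosh(mg)$. Define vectors by $c_i=|L_i(0)|^{1/2}$ and $f_i=L_i(0)/c_i$. Then

$$f^Tp(D)c=p(0)\quad(\deg p\le m),\qquad \|c\|^2=\|f\|^2=\cosh(mg).$$

The angle between $c$ and $f$ has cosine $2\tau/(1+\tau^2)$. Hence there are orthonormal vectors $e,e'$ such that $c$ is a multiple of $e+\tau e'$ and $f$ is a multiple of $\tau e+e'$.

Let $Z$ multiply $e'$ by $\chi/\tau\in[1,K]$ and fix its orthogonal complement. Take $A=ZDZ^{-1}$ and $b=Zc$, a multiple of $e+\chi e'$. The vector $Z^{-1}f$ is a multiple of $\chi e+e'$ and is orthogonal to $A\mathcal K_m$. So every residual has norm at least $2\chi\|b\|/(1+\chi^2)$. Finally, append $\lambda_1,\ldots,\lambda_k$ by an orthogonal direct sum and pad $b$ with zeros. ∎

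When $K\rho^m\ge1$, the restarted method can therefore stagnate completely, even with exact eigenvectors. Also, by taking $m=N$, we see that no method that selects its iterate from $\mathcal K_N+\mathrm{Span}\{z_1,\ldots,z_k\}$ has a bound below $\min(1,K\rho^N)$ that is valid for all $n$. This is the sense in which the rate $\rho$ is optimal.

Next we replace the eigenvectors. For an interval $[\alpha,\beta]$ with $0<\alpha<\beta$, define $\gamma>0$ and $\xi$ by

$$\alpha=\beta\tanh^2(\gamma/2),\qquad \xi(z)=\frac{\beta+\alpha-2z}{\beta-\alpha}.$$

Then $\xi(0)=\cosh\gamma$. Chebyshev iteration, started at $y_0$ with residual $s_0$, produces iterates $y_j$ with residuals

$$s_j=b-Ay_j=\frac{T_j(\xi(A))\,s_0}{\cosh(j\gamma)}.$$

It uses a three-term recurrence and one product per step. The next theorem shows that $k+1$ consecutive iterates are enough to deflate $k$ eigenvalues.

**Theorem 2.** *Suppose $[\lambda_{k+1},\lambda_n]\subseteq[\alpha,\beta]$, and let $\Pi_\beta=\prod_{i\le k}\beta/\lambda_i$. For every $j\ge0$, the affine hull of $y_j,\ldots,y_{j+k}$ contains a point whose residual has norm at most*

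$$3K\Pi_\beta\, e^{-\gamma j}\|s_0\|.$$

*Proof.* If $e^{\gamma j}<3\Pi_\beta$, then $y_j$ will do, because $|T_j(\xi(z))|\le\cosh(j\gamma)$ on $[0,\beta]$. So assume $e^{\gamma j}\ge3\Pi_\beta$.

At most $k$ eigenvalues lie below $\alpha$. For these, write $\xi(\lambda_i)=(\zeta_i+\zeta_i^{-1})/2$ with $1<\zeta_i<e^\gamma$. Define

$$B(\zeta)=\prod_{\lambda_i<\alpha}\frac{\zeta-\zeta_i}{1+\zeta_i}=\sum_{l=0}^kB_l\zeta^l,\qquad p(z)=\sum_{l=0}^kB_lT_{j+l}(\xi(z)).$$

We have $|B|\le1$ on the closed unit disk. When $\xi(z)=(\zeta+\zeta^{-1})/2$,

$$p(z)=\tfrac12\big(\zeta^jB(\zeta)+\zeta^{-j}B(\zeta^{-1})\big).$$

On $[\alpha,\beta]$ we have $|\zeta|=1$, so $|p|\le1$. At an eigenvalue below $\alpha$ the first term vanishes, so $|p|\le\frac12$. Hence $\|p(A)\|\le K$.

The derivative of $(\zeta+\zeta^{-1})/2$ is at most $\frac12$ for $\zeta\ge1$. Therefore

$$e^\gamma-\zeta_i\ge2\big(\xi(0)-\xi(\lambda_i)\big)=\frac{4\lambda_i}{\beta-\alpha}.$$

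Also $1+\zeta_i\le2(1+\xi(0))=4\beta/(\beta-\alpha)$. It follows that $B(e^\gamma)\ge1/\Pi_\beta$ and

$$p(0)\ge\frac12\Big(\frac{e^{\gamma j}}{\Pi_\beta}-1\Big)\ge\frac{e^{\gamma j}}{3\Pi_\beta}.$$

The vector $p(A)s_0/p(0)$ is a combination of $s_j,\ldots,s_{j+k}$ with coefficients that sum to one. It is the required residual. ∎

## 3. Implementation

The interval in Theorem 2 is unknown. To obtain the rate $\rho$ itself, both endpoints must be found with increasing accuracy, and the search must take a vanishing fraction of the work. Ritz values from a small subspace are not a safe guide, since for a nonnormal matrix they can lie far from the spectrum.

We use residual norms only. The method sets a target rate somewhat better than the average it has achieved so far. It tries intervals with that Chebyshev rate, and abandons each one as soon as the residual falls behind. Logarithmic grid searches are a standard way to tune restarted methods [18]. The point here is to search without losing a constant factor in the rate.

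The inputs are $k$ and positive numbers $M$, $\hat\lambda$, $R$ satisfying

$$M\ge3\cdot9^kK\Pi,\qquad R\ge1,\qquad |\log(\lambda_n/\hat\lambda)|\le R. \tag{6}$$

Only $M$ requires outside information. Indeed, $\|Ab\|/\|b\|$ lies in $[\lambda_1/K,K\lambda_n]$, so the choice $\hat\lambda=\|Ab\|/\|b\|$, $R=\log M$ is always valid. The product $Ab$ is needed for the first step in any case.

**MINIMUM RESIDUAL METHOD WITH CHEBYSHEV ITERATES**

1. *Start:* Let $x=0$, $r=b$, $t=0$, and $w=\frac43\sqrt{R\log M}$.
2. *Set the target:* Let $u$ be the larger root of $u^2-17wu=\log(\|b\|/\|r\|)$. Replace the counter $t$ by $\max(t,\lceil u^2/2\rceil)$. Let $t_0=t$ and $\gamma=u^2/t_0$.
3. *Try intervals:* For $i=1,\ldots,\lceil Ru/w\rceil$, let $\beta=\hat\lambda\exp(2iw/u-R)$, $\alpha=\beta\tanh^2(\gamma/2)$, $y_0=x$, and $s_0=r$. For $j=1,2,\ldots$ do:
   - Compute $y_j$ and $s_j$, and add 1 to $t$.
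   - Replace $x$ by the minimum residual point in the affine hull of $x,y_{\max(0,j-k)},\ldots,y_j$. Update $r$, and stop if it is small enough.
   - If $t=4t_0$, go to 2.
   - If $\|r\|>Me^{-\gamma j}\|s_0\|$, the trial has *failed*; go to the next $i$.
4. *Restart:* Go to 2.

The residual norm never increases. Each minimization has dimension at most $k+1$, the size of Morgan's subspace when $m=1$. A step requires one matrix-vector product, $O(k)$ inner products and vector updates, and a small least squares problem. The storage is $2k+O(1)$ vectors and $O(k^2)$ scalars, whatever the values of $K$ and $\kappa_e$.

**Theorem 3.** *Suppose $A$ is diagonalizable with positive eigenvalues, $\kappa_e\ge2$, and (6) holds. After $N$ matrix-vector products,*

$$\frac{\|r\|}{\|b\|}\le\rho^N\exp\big(72\sqrt{gNR\log M}\big). \tag{7}$$

*For $0<\varepsilon<1$, we have $\|r\|\le\varepsilon\|b\|$ whenever*

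$$N\ge\frac1g\Big(\sqrt{\log(1/\varepsilon)}+36\sqrt{R\log M}\Big)^2. \tag{8}$$

*Proof.* Call the work between successive visits to step 2 a *round*. Let $F(v)=v^2-17wv$. In every round,

$$u\ge17w>39,\qquad \gamma\le2,\qquad \log M>3.$$

Also $g<1.8$, because $\kappa_e\ge2$. We may assume that $r\ne0$.

*Progress during a round.* A trial that has taken $j$ steps had not failed after $j-1$ steps. So it has lowered $\log\|r\|$ by at least

$$\gamma(j-1)-\log M\ge\gamma j-\tfrac53\log M.$$

There are at most $\frac{18}{17}Ru/w$ trials in the round, and

$$\frac{18}{17}\,\frac{Ru}{w}\cdot\frac53\log M\le\frac{16}{9}\,\frac{uR\log M}{w}=wu.$$

Consider any moment in the round, and write $t=a^2t_0$ with $1\le a\le2$. Let $h=\log(\|b\|/\|r\|)$ at that moment, and let $u'$ be the larger root of $F(u')=h$. Then

$$h\ge F(u)+\gamma(t-t_0)-wu=a^2u^2-18wu.$$

Any $v$ with $F(v)\le h$ satisfies $v\le u'$. Now

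$$F(au-2w)=a^2u^2-21awu+38w^2\le a^2u^2-18wu$$

and $F(2u+4w)=4u^2-18wu-52w^2$. Consequently,

$$u'\ge au-2w\ \text{ in all cases},\qquad u'\ge2u+4w\ \text{ if }a=2. \tag{9}$$

*Rounds in which every trial fails.* We claim that in such a round

$$\sqrt{gt_0}<u+w. \tag{10}$$

Suppose not. Then $g/\gamma\ge(1+w/u)^2$. Since $2/\sinh v\ge1.1/v$ for $0<v\le2$, and $w/u\le1/17$,

$$\log\frac{\tanh^2(g/2)}{\tanh^2(\gamma/2)}=\int_\gamma^g\frac{2\,dv}{\sinh v}\ge2.2\log\Big(1+\frac wu\Big)\ge\frac{2w}{u}.$$

By (6), one of the trials has $\lambda_n\le\beta\le e^{2w/u}\lambda_n$. For this trial,

$$\alpha\le\lambda_n\tanh^2(g/2)=\lambda_n/\kappa_e=\lambda_{k+1},\qquad \beta e^\gamma\le e^{2+2/17}\lambda_n<9\lambda_n.$$

At each step $j\ge k$, Theorem 2 gives

$$\|r\|\le3K\Pi_\beta e^{-\gamma(j-k)}\|s_0\|\le Me^{-\gamma j}\|s_0\|.$$

For $j<k$ we have $Me^{-\gamma j}\ge1$ and $\|r\|\le\|s_0\|$. So this trial cannot fail, which proves (10).

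*An invariant.* We show that after each execution of step 2,

$$\sqrt{gt_0}\le u+4w. \tag{11}$$

If step 2 raises the counter, as it does the first time, then $gt_0\le1.8(u^2/2+1)\le u^2$. Otherwise the new $t_0$ and $u$ are the final values of $t$ and $u'$ from the preceding round. If that round ended with $a=2$, then (9) and the induction hypothesis give

$$\sqrt{gt}=2\sqrt{gt_0}\le2u+8w\le u'+4w.$$

If it ended because every trial failed, then (9) and (10) give

$$\sqrt{gt}=a\sqrt{gt_0}\le au+2w\le u'+4w.$$

This proves (11).

*The bounds.* At every moment $N\le t$ and $u'\le\sqrt h+17w$. By (9) and (11),

$$\sqrt{gN}\le a\sqrt{gt_0}\le au+8w\le u'+10w\le\sqrt h+36\sqrt{R\log M}.$$

This gives (8). Since $h\ge0$, it also gives $h\ge gN-72\sqrt{gNR\log M}$, which is (7). ∎

Taking $R=\log M$ gives (4). If $\lambda_n/\lambda_{k+1}<2$, the same proof applies with $\kappa_e$ replaced by 2, since only $\alpha\le\lambda_{k+1}$ is needed.

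For any $\delta>0$, the right-hand side of (8) is at most

$$(1+\delta)\frac{\log(1/\varepsilon)}{g}+1296\Big(1+\frac1\delta\Big)\frac{R\log M}{g}.$$

So nonnormality and the small eigenvalues cause only an additive delay. By Theorem 1, the leading coefficient $1/g$ cannot be lowered, even with unlimited storage and exact eigenvectors. If $\lambda_n$ and $\log(3\cdot 9^kK\Pi)$ are known to within constant factors, then for every $\varepsilon$ the count (8) is within a constant factor of the count that (3) gives for unrestarted GMRES.

## 4. Examples

*Example 1.* Take the model spectrum $1,2,\ldots,n$ of [13], with $n\gg k$. Then $g\approx2\sqrt{(k+1)/n}$. The bound (2) is informative only when the number of Krylov vectors is at least of order $\sqrt{n/(k+1)}\log2K$. Theorem 3 gives the full rate with $2k+O(1)$ vectors, and one can take $\log M=O(\log K+k\log n)$.

The constants are large, however. For $n=1000$, $k=4$, $K=1.2$, and $R=1$, the count (8) exceeds $3\cdot10^5$. The theorem settles the attainable rate, but it does not predict iteration counts for problems of this size.

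*Example 2.* The algorithm of [13], which is equivalent to GMRES with deflated restarting [14], keeps the $k$ harmonic Ritz vectors whose values are nearest zero. We show that for any $m,k\ge1$ it can stagnate forever, even when $K$ is arbitrarily close to 1 and only one eigenvalue lies outside $[1,2]$.

Let $l=m+k$ and $n=l+1$. Fix distinct $\lambda_2,\ldots,\lambda_n\in[1,2]$ and a real polynomial $q$ of degree $k$ with simple real zeros and $q(0)=1$. Let $\lambda_1=\delta>0$, and let $L_i$ be the Lagrange polynomials of the eigenvalues. Define

$$c=(1,\sqrt\delta,\ldots,\sqrt\delta)^T,\qquad v=q(\Lambda)c,\qquad f_i=L_i(0)/c_i.$$

Then $f^Tp(\Lambda)c=p(0)$ for $\deg p\le l$. As $\delta\to0$, we have $L_1(0)\to1$ and $L_i(0)=O(\delta)$ for $i>1$. Thus $c$, $v$, and $f$ all tend to the first coordinate vector. The symmetric matrix

$$H=I-\frac{vv^T}{v^Tv}+ff^T$$

tends to $I$ and satisfies $Hv=f$. For small $\delta$, take $Z=H^{1/2}$, $A=Z\Lambda Z^{-1}$, and $b=Zc$. Then $K\to1$ and $\|b\|\to1$.

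The vector $r=q(A)b$ satisfies $r^Tp(A)b=p(0)$ for $\deg p\le l$. So $\|r\|=1$ and $r\perp A\mathcal K_l$. Hence $r$ is the residual of the first run, which is GMRES with dimension $l$.

The reciprocals of the harmonic Ritz values are the eigenvalues of the map that sends $Ay\in A\mathcal K_l$ to the orthogonal projection of $y$ on $A\mathcal K_l$. In terms of polynomials this map is $zp\mapsto p-p(0)q$. It has a companion matrix with characteristic polynomial $z^lq(1/z)$. Thus exactly $k$ harmonic Ritz values are finite, namely the zeros $\theta_i$ of $q$. Their vectors correspond to the polynomials $q(z)/(z-\theta_i)$ and span $\mathcal K_k$. The next subspace is

$$\mathrm{Span}\{r,Ar,\ldots,A^{m-1}r\}+\mathcal K_k=\mathcal K_l,$$

so every later run repeats the first.

Since $l$ is arbitrary, the first run also shows that a convergence bound for iterates in $\mathcal K_N$ must depend on the small eigenvalues. In (7) they enter through $\log M$ and, when $\lambda_n$ is not roughly known, through $R$.

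## 5. An automatic procedure

Now let $A$ be any nonsingular complex matrix, and let $\kappa=\|A\|\|A^{-1}\|$. The ideal GMRES bound [8] is

$$E_d(A)=\min\{\|p(A)\|:\deg p\le d,\ p(0)=1\}.$$

We seek a nearly optimal polynomial whose degree $d$ is much larger than the number of stored vectors. As in hybrid GMRES [15], the polynomial is applied by Richardson iteration. It is chosen from a positive semidefinite Hermitian form $G$ on the polynomials of degree at most $d$, which serves as a lower model for $\|p(A)\|^2$. Initially $G=0$. The update of $G$ and the determinant argument are adapted from ellipsoidal rounding [11].

**ONE RUN WITH DEGREE $d$**

1. *Choose the polynomial:* Find $p$ that minimizes $G(p)$ subject to $p(0)=1$. Write $p(z)=\prod_{i=1}^d(1-\omega_iz)$ with $0\le|\omega_1|\le\cdots\le|\omega_d|$.
2. *Iterate:* Let $y_0=x$ and $s_0=r$. For $i=1,\ldots,d$, compute $y_i=y_{i-1}+\omega_is_{i-1}$ and $s_i=s_{i-1}-\omega_iAs_{i-1}$. After each step, replace $x$ by the minimum residual point on the line through $x$ and $y_i$, update $r$, and stop if it is small enough.
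3. *Test the model:* If $\|r\|^2\le16d\,G(p)\|s_0\|^2$, the run is finished.
4. *Correct the model:* Otherwise, use $d$ more products to evaluate the linear functional
$$f(q)=\frac{s_d^*\,q(A)s_0}{\|s_d\|\|s_0\|}$$
on the monomials. Replace $G$ by $(dG+|f|^2)/(d+1)$.

Six vectors suffice: $x$, $r$, $s_0$, the current $y_i$ and $s_i$, and one work vector. The form $G$ takes $(d+1)^2$ scalars.

**Theorem 4.** *Let $A$ be nonsingular, and suppose $0<\Gamma<1$ and $4\sqrt d\,E_d(A)\le\Gamma$. If runs of degree $d$ are repeated from an initial residual $r_0$, then after $N$ products*

$$\|r\|\le\Gamma^{N/d-J}\|r_0\|,\qquad J=24\,d\log_2\frac{(3\kappa)^d}{\Gamma^2}. \tag{12}$$

*Proof.* Each functional satisfies $|f(q)|\le\|q(A)\|$, so $G(q)\le\|q(A)\|^2$ at all times. Hence the minimizer in step 1 has $G(p)\le E_d(A)^2$. A run that ends at step 3 therefore multiplies the residual norm by at most $\Gamma$.

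Let $n_0$ be the number of such runs. Among the completed runs that use step 4, let $n_1$ count those with $\|r\|\le\Gamma^6\|s_0\|$. Call the others *poor*, and let $n_2$ count them. Then

$$\|r\|\le\Gamma^{n_0+6n_1}\|r_0\|,\qquad N/d\le n_0+2n_1+2n_2+2. \tag{13}$$

To bound $n_2$, let $\|q\|_*$ be the Euclidean norm of the coefficients of $q$ in the basis $(z/\|A\|)^i$. Define

$$\eta=\frac{\Gamma^6}{4\sqrt d\,(3\kappa)^d},\qquad Q(q)=G(q)+\eta^2\|q\|_*^2.$$

In this basis, $\det Q=\eta^{2(d+1)}$ initially. The diagonal entries of $Q$ never exceed $1+\eta^2$, so $\det Q\le(1+\eta^2)^{d+1}$ at all times.

After a correction, the new form is at least $\frac d{d+1}(Q+|f|^2/d)$. Since $(d/(d+1))^{d+1}\ge\frac14$, the formula for a rank-one update shows that the determinant is multiplied by at least

$$\frac14\Big(1+\frac{|f(p)|^2}{d\,Q(p)}\Big). \tag{14}$$

Consider a poor run. Here $f(p)=\|s_d\|/\|s_0\|\ge\|r\|/\|s_0\|$, so the test in step 3 gives $G(p)<f(p)^2/(16d)$.

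We next bound $\|p\|_*$. Let $j$ be the number of indices with $|\omega_i|\le2\|A^{-1}\|$. For $i\le j$ we have $1+|\omega_i|\|A\|\le3\kappa$. For $i>j$,

$$\frac{\|s_i\|}{\|s_{i-1}\|}\ge\frac{|\omega_i|}{\|A^{-1}\|}-1\ge\frac{|\omega_i|}{2\|A^{-1}\|}\ge\frac{1+|\omega_i|\|A\|}{3\kappa}.$$

Because the run is poor, $\|s_j\|\ge\|r\|>\Gamma^6\|s_0\|$. Therefore

$$\|p\|_*\le\prod_{i=1}^d(1+|\omega_i|\|A\|)\le(3\kappa)^d\frac{\|s_d\|}{\|s_j\|}\le(3\kappa)^d\,\Gamma^{-6}f(p).$$

It follows that $Q(p)\le f(p)^2/(8d)$, so the factor (14) exceeds 2.

In any other correction the factor is at least $\frac14$. Hence

$$n_2\le2n_1+(d+1)\log_2(1+\eta^{-2}),$$

and (13) gives

$$\frac Nd-(n_0+6n_1)\le2+2(d+1)\log_2(1+\eta^{-2})\le4d\log_2(2\eta^{-2})\le J.$$

The last step uses $32d\le3^{4d}$. Together with (13), this proves (12). ∎

The automatic procedure consists of stages with $d=1,2,4,8,\ldots$. Each stage starts from the current $x$ with $G=0$ and lasts for $d^4$ products. It has no parameters.

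**Corollary 5.** *Let $A$ be nonsingular. Suppose $E_d(A)\le C\rho^d$ for all $d\ge1$, where $C\ge1$ and $0<\rho=e^{-g}<1$. After $N\ge1$ products, the automatic procedure satisfies*

$$\frac{\|r\|}{\|b\|}\le\rho^N\exp\Big(10N^{3/4}\Big[\log(6CN)+24\,g\log_2\frac{3\kappa}{\rho^2}\Big]\Big). \tag{15}$$

*It stores six vectors and $O(\sqrt N)$ scalars.*

*Proof.* In a stage of degree $d$, put $\Gamma=4\sqrt d\,C\rho^d\ge\rho^d$. If $\Gamma<1$, Theorem 4 shows that the first $\tau\le d^4$ products of the stage multiply the residual norm by at most

$$\rho^\tau\exp\Big(d^3\Big[\log(4\sqrt d\,C)+24\,g\log_2\frac{3\kappa}{\rho^2}\Big]\Big).$$

If $\Gamma\ge1$, this quantity is at least $\Gamma^{\tau/d}\ge1$, so it is still a valid bound. Every stage that has begun has $d\le2N^{1/4}$. Thus $4\sqrt d\le6N$ and $\sum d^3\le\frac{64}7N^{3/4}<10N^{3/4}$. Multiplying over the stages gives (15), and the bound on $d$ gives the storage. ∎

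For the matrices of Morgan's theorem, (3) lets us take $C=2K\Pi\rho^{-k}$, and $\kappa\le K^2\lambda_n/\lambda_1$. The procedure does not use $k$, so (15) holds simultaneously for every $k$ with $\lambda_{k+1}<\lambda_n$. In particular, $k$ may be far larger than the number of stored vectors.

Diagonalizability is not needed for deflation either. Let $X$ be any invariant subspace of dimension $k$, let $P$ be the orthogonal projector onto $X^\perp$, and let $\hat A=PA|_{X^\perp}$ be the deflated matrix. Let $q$ be the characteristic polynomial of $A|_X$, scaled so that $q(0)=1$. Then $q(A)=q(A)P$ and $Pp(A)=p(\hat A)P$ for every polynomial $p$. Consequently,

$$E_{d+k}(A)\le\|q(A)\|\,E_d(\hat A).$$

So any geometric bound on $E_d(\hat A)$ gives (15) with the same rate. This covers bounds obtained from complex or indefinite spectra and from the field of values of $\hat A$.

## 6. Conclusion

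The rate determined by the effective condition number can be attained asymptotically with a fixed number of stored vectors and no eigenvectors. For a diagonalizable matrix with positive eigenvalues and $\kappa_e\ge2$, a crude bound on the conditioning and $k+1$ consecutive Chebyshev iterates suffice. For a general nonsingular matrix, six vectors and a slowly growing small matrix give the rate of any geometric ideal GMRES bound.

We have not shown that the exponents $1/2$ in (7) and $3/4$ in (15) are best possible. The constants are large, and the methods have not been tested numerically or analyzed under rounding errors. In particular, the monomial basis and the ordering of the steps in §5 were chosen for the proof and would need attention in floating-point arithmetic.
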